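# Counting phase changes in pathfollowing for the ideal multiphase flash

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the phase changes along the equilibrium path of an ideal mixture with $m$ components and $P\le m$ phases, whose matrix of equilibrium ratios has rank $P$. Suppose that only the vapor ratios vary, by a common factor, as in a pressure sweep under Raoult's law. Then the largest possible number of phase changes is exactly $2m$ for three phases, and is $\Theta(m^{P-2})$ for every fixed $P$. For all $m\ge P\ge3$ our upper and lower bounds agree within a factor $2^{O(P)}$. In the lower bound, which uses nearly identical phases and trace components, one phase alternates between being absent and holding over 90% of the feed. Any piecewise linear approximation of the path with error at most $0.4$ therefore needs exponentially many pieces in $P$, although the path is unique and never bifurcates. We also show that it is NP-hard to decide whether a given phase appears before a third of the feed has evaporated.

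**Keywords** Parametric optimization · Pathfollowing · Complementarity constraints · Rachford-Rice equations · Lower bounds

## 1 Introduction

We consider a feed of $m$ components, with mole fractions $z_i>0$ summing to one, that may split into $P$ ideal phases $j=0,\dots,P-1$. Phase $0$ is the vapor. Given a positive $m\times P$ matrix $K(t)$ of equilibrium ratios, the phase fractions $\beta$ solve

$$0\le\beta_j\ \perp\ s_j(\beta,t):=1-\sum_{i=1}^m\frac{z_iK_{ij}(t)}{(K(t)\beta)_i}\ \ge0,\qquad j=0,\dots,P-1. \tag{1}$$

We assume throughout that $K(t)$ has rank $P$, so that (1) has a unique solution $\beta(t)$. A *phase change* is a value of $t$ at which the phase set $\mathcal A(t):=\{j:\beta_j(t)>0\}$ is not locally constant.

The question of how many phase changes there can be comes from the work of Kungurtsev and Jäschke (2023) on pathfollowing for parametric mathematical programs with complementarity constraints (MPCCs). Their Theorem 3.2 assumes that the complementarity active set changes finitely often, and concludes that finitely many steps suffice. Their engineering example is a two-phase flash. It has two phase changes, and they observe that the steps shorten at these points. Since a flash has a single branch of solutions, one might hope to improve "finitely many" to a polynomial bound, at least for this application.

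We show that this is impossible for any method that resolves the whole path, and we determine the rate of growth. Call a sweep *uniform* if

$$K_{i0}=\tau k_i,\qquad \tau\in(0,\infty),$$

and the other columns of $K$ are constant. Under Raoult's law, $K_{i0}=p_i^{sat}(T)/p$. Uniform sweeps thus include lowering the pressure at fixed temperature. They also include heating when $p_i^{sat}=10^{A_i-B/(T+C)}$ with common $B$ and $C$, and the condensed phases have constant ratios.

Let $N(m,P)$ be the largest number of phase changes in a uniform sweep. The main result is that, for $m\ge P\ge3$ and $d=\lfloor (m-2)/(P-2)\rfloor$,

$$d(d+1)^{P-3}\ \le\ N(m,P)\ \le\ 2+(P-1)\left[\binom{m+P-3}{P-2}-1\right]. \tag{2}$$

The two sides differ by a factor of at most $2(P-1)(3e/2)^{P-2}$. In particular, $N(m,P)=\Theta(m^{P-2})$ for fixed $P$. For three phases the upper bound is attained, so $N(m,3)=2m$.

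The lower bound follows from a simulation theorem, by which the phase fractions of an ideal mixture can execute a prescribed sequence of polynomial operations. The same theorem shows that it is NP-hard to decide whether a given phase appears before a third of the feed has evaporated.

### 1.1 Previous literature

The convex formulation of (1) used below is due to Michelsen (1994). For solution methods see also Leibovici and Neoschil (1995) and Okuno et al. (2010). Pathfollowing for a flash is considered by Nakama et al. (2022). Nurkanović et al. (2026) analyze the tracking error of real-time methods for parametric MPCCs. We know of no earlier bounds on the number of phase changes of a multiphase flash.

The closest lower bounds concern parametric linear and quadratic programs (Murty 1980; Gärtner et al. 2012; Mairal and Yu 2012). There, each sign pattern occurs on a single parameter interval, so the number of patterns limits the number of pieces. That limit does not apply here. With $m=P^2$, (2) gives at least $P^{P-2}$ changes among fewer than $2^P$ phase sets. Allamigeon et al. (2018) give a related exponential lower bound for the curvature of central paths.

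We borrow several ideas. Geometrically decreasing weights were used by Fearnley et al. (2023) to make a quadratic program evaluate a circuit. Repeated folding of an interval comes from the study of neural networks (Montúfar et al. 2014; Telgarsky 2016), as does the evaluation of clauses by positive parts (Katz et al. 2017). Our upper bound follows the use of multihomogeneous Bézout numbers for central paths by Dedieu et al. (2005); see also De Loera et al. (2012). The new ingredient in the construction is that $d$ trace components realize any polynomial of degree $d$ through partial fractions, without adding a phase.

## 2 Background

In this section we collect the basic properties of (1), write it as an MPCC, and state the counting theorem that we need.

### 2.1 Properties of the equilibrium path

Let

$$Q(\beta):=\sum_j\beta_j-\sum_iz_i\ln(K\beta)_i,\qquad y_i:=\frac{z_i}{(K\beta)_i}.$$

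Then $s=\nabla Q$, and the mole fraction of component $i$ in a present phase $j$ is $K_{ij}y_i$. Summing the equations $\beta_js_j=0$ gives $\sum_j\beta_j=1$. By the rank assumption, the Hessian

$$H=K^T\operatorname{diag}\big(z_i/(K\beta)_i^2\big)K$$

is positive definite.

**Lemma 2.1** *Problem (1) has a unique solution, which depends continuously on $(z,K)$. In a uniform sweep $\beta_0(\tau)$ is nondecreasing. Moreover, there are a bubble point $\tau_b>0$ and a dew point $\tau_d>\tau_b$ such that*

- *$\beta$ is constant, with $\beta_0=0$, on $(0,\tau_b]$;*
- *$0<\beta_0<1$ on $(\tau_b,\tau_d)$;*
- *$\beta_0=1$ on $[\tau_d,\infty)$.*

*Proof* Problem (1) is the optimality condition for minimizing $Q$ over $\beta\ge0$. The function $Q$ is strictly convex and tends to infinity as $\beta\to0$ or $\|\beta\|\to\infty$, so there is exactly one solution. Solutions lie in the unit simplex, and limits of solutions are solutions. This gives continuity.

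For a uniform sweep, put $\gamma=\ln\tau$ and let $v(\gamma)$ be the minimum of $Q$. For fixed $\beta$, $Q$ is concave in $\gamma$. At the minimizer its $\gamma$-derivative is $-\beta_0(1-s_0)=-\beta_0$. Hence

$$v(\gamma')\le v(\gamma)-\beta_0(\gamma)(\gamma'-\gamma).$$

Adding the same inequality with $\gamma$ and $\gamma'$ exchanged shows that $\beta_0$ is nondecreasing.

The condition $s_1\ge0$ gives $y_i\le1/K_{i1}$. So for small $\tau$ we have $s_0>0$ and $\beta_0=0$. A solution with $\beta_0=0$ remains a solution when $\tau$ decreases. For large $\tau$, the vector $(1,0,\dots,0)$ solves (1). The claims follow by continuity. $\square$

### 2.2 Formulation as a parametric MPCC

Kungurtsev and Jäschke obtain a regular formulation of their flash by moving an equation into the objective. The analogous formulation of (1), with $s$ now a variable, is

$$\min_{\beta\neq0,\ s}\ \tfrac12\|s-\nabla Q(\beta)\|^2\quad\text{s.t.}\quad0\le\beta\perp s\ge0. \tag{3}$$

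We use the standard stationarity notions and regularity conditions (Scheel and Scholtes 2000).

**Proposition 2.2** *The equilibrium is the only C-stationary point of (3), and hence the only B-stationary point. It is S-stationary and satisfies MPCC-LICQ and MPCC-SOSC.*

*Proof* MPCC-LICQ holds everywhere because all constraints are on coordinates. Thus B-stationarity implies S-stationarity and C-stationarity.

Let $r=s-\nabla Q(\beta)$. The multipliers of $\beta$ and $s$ are $-Hr$ and $r$. C-stationarity requires $-(Hr)_jr_j\ge0$ for all $j$. Summing gives $r^THr\le0$, so $r=0$. Conversely, all multipliers vanish at the equilibrium, which is therefore S-stationary.

At the equilibrium the Hessian form is $\|\Delta s-H\Delta\beta\|^2$. Linearized feasible directions satisfy $\Delta\beta^T\Delta s=0$. If the form vanishes on such a direction, then $\Delta\beta^TH\Delta\beta=0$, and the direction is zero. $\square$

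The lower bounds below are thus not caused by bifurcations or by spurious stationary points.

### 2.3 Counting isolated solutions

**Theorem 2.3** (Multihomogeneous Bézout theorem; Morgan and Sommese 1987; Sommese and Wampler 2005, Chapter 8) *Consider $n_1+\dots+n_g$ multihomogeneous equations on a product of complex projective spaces of dimensions $n_1,\dots,n_g$. Let equation $e$ have degree $d_{el}$ in the $l$-th group of variables. The number of isolated solutions is at most the coefficient of $\zeta_1^{n_1}\cdots\zeta_g^{n_g}$ in $\prod_e\sum_ld_{el}\zeta_l$.*

By homogenization, the same bound holds for affine systems whose degrees are at most $d_{el}$.

## 3 Bounds on the number of phase changes

### 3.1 Upper bounds

**Theorem 3.1** *Let $m\ge P\ge2$.*

1. *A uniform sweep has at most $2+(P-1)\left[\binom{m+P-3}{P-2}-1\right]$ phase changes.*
2. *Let the entries of $K(t)$ be polynomials of degree at most $D\ge1$. On an open interval where $K(t)$ is positive and has rank $P$, there are at most $DP(m+1)\binom{m+P-1}{P-1}$ phase changes.*

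*Proof* Let $t^*$ be a phase change and $\beta^*=\beta(t^*)$. By continuity, $\mathcal A(t)\supseteq\mathcal A(t^*)$ near $t^*$. So there are a set $S\supsetneq\mathcal A(t^*)$ and a sequence $t_\nu\to t^*$ with $\mathcal A(t_\nu)=S$. Fix $j\in S\setminus\mathcal A(t^*)$.

The equations $s_l=0$ for $l\in S$ and $\beta_l=0$ for $l\notin S$ hold at $(\beta(t_\nu),t_\nu)$, and hence at $(\beta^*,t^*)$. Their Jacobian in $\beta_S$ is a principal submatrix of $H$ and is nonsingular. Their complex solutions near $(\beta^*,t^*)$ therefore form the graph of a holomorphic function $\beta^S(t)$.

The component $\beta^S_j$ vanishes at $t^*$, but not at $t_\nu$ for large $\nu$. Its zero at $t^*$ is therefore isolated. Thus $(\beta^*,t^*)$ is an isolated complex solution of

$$s_l(\beta,t)=0\quad(l\in S),\qquad\beta_l=0\quad(l\notin S\setminus\{j\}). \tag{4}$$

Write $K_l$ for column $l$ of $K$.

*Part 2.* In the unknowns $\beta_{S\setminus\{j\}}$, $y$ and $t$, system (4) reads

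$$y_i(K(t)\beta)_i=z_i\quad(1\le i\le m),\qquad K_l(t)^Ty=1\quad(l\in S).$$

The coefficient of $\zeta_1^{|S|-1}\zeta_2^m\zeta_3$ in $(\zeta_1+\zeta_2+D\zeta_3)^m(\zeta_2+D\zeta_3)^{|S|}$ is $D(m+1)\binom m{|S|-1}$. Summing over $S$ and $j$ with Vandermonde's identity gives the bound.

*Part 1.* By Lemma 2.1, every phase change $\tau^*$ other than $\tau_b$ and $\tau_d$ lies between these two points. There the phase set contains the vapor and another phase. So $S=\{0\}\cup R$, where $0\notin R$, $j\in R$ and $\varrho:=|R|\ge2$.

Put $v=(\tau\beta_0,\beta_{R\setminus\{j\}})\in\mathbb C^\varrho$. Then $(K\beta)_i=E_i(v)$ for linear forms $E_i$ that do not depend on $\tau$. Our solution gives a point $([v^*],[y^*])\in\mathbb P^{\varrho-1}\times\mathbb P^{m-1}$ that satisfies

$$\frac{y_iE_i(v)}{z_i}=\frac{y_1E_1(v)}{z_1}\quad(2\le i\le m),\qquad(K_l-K_j)^Ty=0\quad(l\in R\setminus\{j\}). \tag{5}$$

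This point determines $\tau^*=K_j^Ty^*/k^Ty^*$.

It is also isolated. Given a nearby solution of (5), scale $y$ so that $K_j^Ty=1$, and then scale $v$ so that $y_1E_1(v)=z_1$. Setting $\tau=1/k^Ty$ produces a solution of (4) near $(\beta^*,\tau^*)$, which must be that point.

The Bézout number of (5) is the coefficient of $\zeta_1^{\varrho-1}\zeta_2^{m-1}$ in $(\zeta_1+\zeta_2)^{m-1}\zeta_2^{\varrho-1}$, namely $\binom{m-1}{\varrho-1}$. The number of phase changes is therefore at most

$$2+\sum_{\varrho\ge2}\varrho\binom{P-1}{\varrho}\binom{m-1}{\varrho-1}=2+(P-1)\left[\binom{m+P-3}{P-2}-1\right].\qquad\square$$

For $P=2$, Part 1 leaves only the bubble and dew points. Part 2 covers ratios $K_{ij}=k_{ij}10^{-B_{ij}/(T+C)}$ in which the $B_{ij}$ belong to $\{0,B,\dots,DB\}$ for some $B>0$.

### 3.2 Lower bound

#### 3.2.1 Description of the construction

A *program of length $n\ge1$ and degree $d\ge1$* consists of rational numbers $\bar\theta,\delta\in(0,1)$ and rational polynomials $\varphi_{jl}$ of degree at most $d$, for $0\le l<j\le n$. Write

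$$q_j(u):=\sum_{l<j}\varphi_{jl}(u_l).$$

On input $\theta\in[0,\bar\theta]$, the program computes

$$\bar u_0=\theta,\qquad\bar q_j=q_j(\bar u),\qquad\bar u_j=\max(0,\bar q_j),\qquad j=1,\dots,n.$$

We require that

$$\sum_{j=0}^n\bar u_j(\theta)\le1-(n+1)\delta\qquad\text{for all }\theta\in[0,\bar\theta]. \tag{6}$$

We build a mixture in which the vapor fraction acts as the input and phase $j$ holds the value $\bar u_j$. A further phase $n+1$ takes the rest of the feed.

Let $M$ be one plus $d$ times the sum of the absolute values of all coefficients of the $\varphi_{jl}$. On $[0,1]^{n+1}$ we have $\sum_l|\varphi_{jl}(u_l)|\le M$, and $q_j$ is $M$-Lipschitz in the maximum norm. Put $d_l=d$ for $l<n$ and $d_n=1$, and define

$$\omega:=\frac{\delta}{6Md^2(M+1)^n},\qquad G(u):=\prod_{r=1}^d(1+r\omega u),\qquad\mu_j:=\sum_{r=1}^{d_j}r^2.$$

The polynomial $G$ has $d$ distinct roots. So there are rational partial fraction expansions

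$$\omega^2\mu_j\frac{\varphi_{jl}(u)}{G(u)}=c_{jl}+\sum_{r=1}^d\frac{b_{jlr}}{1+r\omega u}. \tag{7}$$

Set

$$c_j:=\sum_{l<j}c_{jl}-\omega\sum_{r=1}^{d_j}r,\qquad\Gamma:=1+\sum_j|c_j|+\sum_{j,l,r}|b_{jlr}|,\qquad\eta:=\frac{\omega^3}{2\Gamma^2}.$$

The components are the pairs $(l,r)$ with $0\le l\le n$ and $1\le r\le d_l$, together with one component $*$. There are $nd+2$ in all. They have weights $w_{(l,r)}=\eta^l$ and $w_*=1$, and the feed is $z=w/\sum_iw_i$. For $0\le j\le n$, let

$$a_{(l,r),j}=\begin{cases}0,&j<l,\\ r\omega,&j=l,\\ \eta^{j-l}b_{jlr},&j>l,\end{cases}\qquad\qquad a_{*,j}=\begin{cases}0,&j=0,\\ \eta^jc_j,&j\ge1.\end{cases}$$

The uniform sweep is given by

$$k_i=1+a_{i0},\qquad K_{ij}=1+a_{ij}\quad(1\le j\le n),\qquad K_{i,n+1}=1. \tag{8}$$

Since $\eta\Gamma<\omega$, we have $|a_{ij}|\le d\omega\le\delta/12$. In particular, $K$ is positive. All data can be computed in time polynomial in the size of the program, with each polynomial given by its $d+1$ coefficients.

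#### 3.2.2 Theoretical guarantees

**Theorem 3.2** *For a program satisfying (6), the matrix defined by (8) has rank $n+2$. There is a continuous, strictly increasing function $\tau:[0,\bar\theta]\to(0,\infty)$, with $\beta_0(\tau(0))=0$, such that the equilibrium at $\tau(\theta)$ satisfies*

1. *$|\beta_j-\bar u_j(\theta)|\le\delta$ for $0\le j\le n$;*
2. *$\beta_j=0$ and $s_j>0$ whenever $1\le j\le n$ and $\bar q_j(\theta)<-\delta$.*

*Proof outline* We fix the vapor coordinate and maximize a concave potential in the remaining coordinates. Because of the weights, optimality in coordinate $j$ reproduces step $j$ of the program up to a small error. We then rescale the maximizer to obtain an equilibrium.

*Proof* **Rank.** Suppose that $\gamma+\sum_ja_{ij}v_j=0$ for all $i$. Subtracting row $*$ from row $(l,1)$ gives $\omega|v_l|\le\eta\Gamma\|v\|_\infty$ for each $l$. As $\eta\Gamma<\omega$, we get $v=0$ and $\gamma=0$. So the columns of $(a_{ij})$ and the vector of ones are linearly independent, and $K$ has rank $n+2$.

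**The potential.** For $u\in[0,1]^{n+1}$, let

$$e_i(u):=1+\sum_{j=0}^na_{ij}u_j,\qquad\Phi(u):=\sum_iw_i\ln e_i(u).$$

Put $e^0_{(l,r)}=1+r\omega u_l$ and $e_*^0=1$. Then $e_i^0\ge1$ and $|e_i-e_i^0|\le\eta\Gamma\le\frac12$, so

$$|1/e_i-1/e_i^0|\le2\eta\Gamma.$$

In particular $\Phi$ is well defined, and it is strictly concave by the first step. For $j\ge1$,

$$\eta^{-j}\partial_j\Phi=\frac{c_j}{e_*}+\sum_{l<j}\sum_{r=1}^d\frac{b_{jlr}}{e_{(l,r)}}+\sum_{r=1}^{d_j}\frac{r\omega}{e_{(j,r)}}.$$

The absolute values of the numerators sum to at most $\Gamma$. Replacing $e$ by $e^0$ therefore changes the right-hand side by at most $2\eta\Gamma^2=\omega^3$. By (7) and the definition of $c_j$, the right-hand side then becomes

$$\omega^2\mu_j\left[\sum_{l<j}\frac{\varphi_{jl}(u_l)}{G(u_l)}-u_j\sum_{r=1}^{d_j}\frac{r^2}{\mu_j(1+r\omega u_j)}\right].$$

We have $0\le1-1/G(u_l)\le d^2\omega$, and the last sum lies in $[1-d\omega,1]$. Hence

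$$\partial_j\Phi(u)=\eta^j\omega^2\mu_j\big(q_j(u)-u_j+\epsilon_j(u)\big),\qquad|\epsilon_j|\le Md^2\omega+d\omega+\omega\le\xi:=3Md^2\omega. \tag{9}$$

**The maximizer.** Let $u=u(\theta)$ maximize $\Phi$ over $\{\theta\}\times[0,1]^n$. It is unique and continuous in $\theta$. Let $\Pi$ denote projection onto $[0,1]$. By (9), the optimality conditions are

$$u_j=\Pi\big(q_j(u)+\epsilon_j(u)\big),\qquad1\le j\le n.$$

By (6) we also have $\bar u_j=\Pi(\bar q_j)$. Since $u_0=\bar u_0$ and $q_j$ is $M$-Lipschitz, induction on $j$ gives

$$|u_j-\bar u_j|\le|q_j(u)+\epsilon_j(u)-\bar q_j|\le(M+1)^j\xi\le\delta/2. \tag{10}$$

Together with (6), this shows that $u_{n+1}:=1-\sum_{j\le n}u_j$ is positive. So no upper bound is active, and

$$\partial_j\Phi\le0,\qquad u_j\,\partial_j\Phi=0,\qquad1\le j\le n. \tag{11}$$

If $\bar q_j<-\delta$, then (9) and (10) give $u_j=0$ and $\partial_j\Phi<0$.

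**The equilibrium.** Define

$$\lambda:=\sum_i\frac{z_i}{e_i},\qquad\lambda_0:=\sum_i\frac{z_ik_i}{e_i},\qquad\tau(\theta):=\frac\lambda{\lambda_0},$$

and put $\beta_0:=\lambda_0\theta$ and $\beta_j:=\lambda u_j$ for $1\le j\le n+1$. Then $(K\beta)_i=\lambda e_i$, and so

$$s_0=s_{n+1}=0,\qquad s_j=-\frac{\partial_j\Phi}{\lambda\sum_iw_i}\quad(1\le j\le n).$$

By (11), $\beta$ is the equilibrium at $\tau(\theta)$. Claim 2 follows.

As $\sum_{j\le n}u_j<1$, each $e_i$ is within $\delta/12$ of one, and so is each $k_i$. Hence $\lambda$ and $\lambda_0$ are within $\delta/2$ of one. With (10), this gives claim 1.

Finally, $\tau(\theta)$ is continuous. It is injective because the equilibrium at $\tau$ is unique and determines

$$\theta=\frac{\tau\beta_0}{\tau\beta_0+\sum_{j\ge1}\beta_j}.$$

It is therefore strictly monotone. Since $\beta_0=0$ only for $\theta=0$, Lemma 2.1 shows that it is increasing. $\square$

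We now choose a program that folds an interval $d+1$ times at each step.

**Theorem 3.3** *Let $m\ge P\ge3$ and $\varepsilon\in(0,1)$. Put $d=\lfloor(m-2)/(P-2)\rfloor$ and $L=d(d+1)^{P-3}$. There are a uniform sweep with $m$ components and $P$ phases, and values $\tau_0<\dots<\tau_L$, at which alternately*

$$\beta_{P-2}>1-\varepsilon\qquad\text{and}\qquad\beta_{P-2}=0<s_{P-2}.$$

*In particular, $N(m,P)\ge L$.*

*Proof* We may assume that $\varepsilon$ is rational. Let $n=P-2$, let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and write $x^+=\max(0,x)$. With $\psi(x)=\mathcal T_d(1-2x)-2x$, define

$$F(x):=2x+\psi(x^+)=\begin{cases}2x+1,&x\le0,\\ \mathcal T_d(1-2x),&x\ge0.\end{cases}$$

The function $F$ maps $[-1,1]$ into itself. It takes the values $-1$ and $1$ alternately at $d+2$ increasing points, of which the first is $-1$ and the last is $1$.

Put $\alpha=\bar\theta=\varepsilon/(4n)$ and $\delta=\varepsilon/(4(n+1))$. Define

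$$x_1=\mathcal T_d(1-2\theta/\alpha),\qquad x_{j+1}=F(x_j).$$

Let $\bar q_j=\alpha x_j$ for $1\le j<n$, and let $\bar q_n=(1-\varepsilon/2)x_n$. Unrolling the recursion gives

$$x_j=2^{j-1}\mathcal T_d(1-2\bar u_0/\alpha)+\sum_{l=1}^{j-1}2^{j-1-l}\psi(\bar u_l/\alpha),$$

so this is a program of degree $d$. It satisfies (6), because $\sum_j\bar u_j\le n\alpha+1-\varepsilon/2=1-\varepsilon/4$.

The function $x_1$ takes the values $\pm1$ alternately at $d+1$ points of $[0,\bar\theta]$. Suppose that $x_j$ does so at $L'+1$ points. Between two consecutive such points it passes, in order, through the $d+2$ alternation points of $F$. Hence $x_{j+1}$ alternates at $L'(d+1)+1$ points. By induction, $x_n$ alternates at $L+1$ points.

Now apply Theorem 3.2. Where $x_n=1$, we have $\beta_n\ge1-\varepsilon/2-\delta>1-\varepsilon$. Where $x_n=-1$, we have $\beta_n=0<s_n$. Both conditions are open, so there is a phase change strictly between any two consecutive points.

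The mixture has $nd+2\le m$ components. Splitting $*$ into identical copies raises this number to $m$ without changing $Q$. $\square$

Theorems 3.1 and 3.3 together give (2). To compare the two sides, put $n=P-2$ and note that $m-1\le n(d+1)$. The upper bound is at most

$$(P-1)\binom{m-1+n}{n}\le(P-1)\big(e(d+2)\big)^n\le(P-1)(3e/2)^n(d+1)^n,$$

while $L\ge\frac12(d+1)^n$.

The interval $[\tau_0,\tau_L]$ can be matched to any temperature interval by the choice of the $A_i$ and of a common $B>0$. The alternation consists of finitely many open conditions. It therefore survives small perturbations of the data, including ones that give each component its own Antoine constants.

**Corollary 3.4** *Take $\varepsilon=0.1$ in Theorem 3.3. Suppose that $[\tau_0,\tau_L]$ is divided into $J$ intervals, and that a function $\hat\beta$ is monotone on each of them. If $|\hat\beta-\beta_{P-2}|\le0.4$ throughout, then $J>L/2$.*

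*Proof* At the $L+1$ points $\tau_0,\dots,\tau_L$, the values of $\hat\beta$ are alternately above $0.5$ and at most $0.4$. So no interval contains three of these points. $\square$

The corollary applies to linear interpolation between iterates and to linear predictors with corrections at the nodes, under any monotone reparametrization and any step size rule.

### 3.3 Three phases

**Theorem 3.5** *For every $m\ge3$, $N(m,3)=2m$.*

*Proof* The upper bound is Theorem 3.1. For the lower bound, take $z_i=1/m$, distinct $k_i>0$, $K_{i2}=1$ and $K_{i1}=1+\varepsilon b_i$. For $r\ge0$, let

$$\lambda(r)=\sum_i\frac{z_i}{1+k_ir},\qquad\lambda_0(r)=\sum_i\frac{z_ik_i}{1+k_ir},\qquad h(r)=\sum_i\frac{z_ib_i}{1+k_ir}. \tag{12}$$

If phase 1 is deleted, the equilibrium at $\tau(r):=\lambda/\lambda_0$ is $(\beta_0,\beta_2)=(r\lambda_0,\lambda)$, since then $(K\beta)_i=\lambda(1+k_ir)$. At this point $s_1=-\varepsilon h/\lambda$. As $r=\tau\beta_0/\beta_2$, the continuous function $\tau(r)$ is injective, and hence strictly monotone.

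Fix $0<r_1<\dots<r_m$. The matrix with entries $1/(1+k_ir_\nu)$ is a scaled Cauchy matrix, so we can choose $b$ with $h(r_\nu)=(-1)^\nu$.

If $b_i=\gamma+\gamma'k_i$ for all $i$, then $h=\lambda_0(\gamma\tau+\gamma')$ would change sign at most once. Since $m\ge3$, this is not the case. So $K$ is positive and has rank three for small $\varepsilon>0$.

For odd $\nu$ we have $s_1>0$, and the phase set at $\tau(r_\nu)$ is $\{0,2\}$.

For even $\nu$, delete phase 2 instead. As $\varepsilon\to0$, the resulting equilibrium tends to the two-phase equilibrium above, by Lemma 2.1. So for small $\varepsilon$ both of its phases are present and $b^Ty>0$. Then $s_2=s_1+\varepsilon b^Ty>0$, and the phase set at $\tau(r_\nu)$ is $\{0,1\}$.

Strictly between consecutive values $\tau(r_\nu)$, each of the sets $\{\beta_1>0\}$ and $\{\beta_2>0\}$ has a boundary point. These points differ, because $\beta_0<1$ there. This gives $2(m-1)$ phase changes. The bubble and dew points give two more. $\square$

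### 3.4 Detecting a phase

One could try to skip the parts of a sweep in which a phase of interest is absent. The next result shows that such parts are hard to recognize.

**Theorem 3.6** *For uniform sweeps with rational data and $m=P$, it is NP-hard to distinguish the following two cases:*

1. *$\beta_{P-2}(\tau)\ge1/5$ for some $\tau$ with $\beta_0(\tau)\le1/3$;*
2. *$\beta_{P-2}(\tau)=0$ for every $\tau$ with $\beta_0(\tau)\le1/3$.*

*Proof* Take a formula in conjunctive normal form with $\nu$ variables and $\kappa$ clauses. Put $n=\nu+\kappa+2$, $\bar\theta=1/2$, $\alpha=1/(8n)$ and $\delta=1/(20(n+1))$. Define

$$x_1=1-4\theta,\qquad x_{j+1}=1-2|x_j|=1+2x_j-4x_j^+.$$

Associate the variables of the formula with $x_2,\dots,x_{\nu+1}$. Give a positive literal the value $x_j^+$ and a negative literal the value $x_j^+-x_j$. For a clause $c$, let $\ell_c\ge0$ be the sum of the values of its literals, and let $g_c=(1-2^\nu\ell_c)^+$.

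The program computes, in this order, $\alpha x_1^+,\dots,\alpha x_{\nu+1}^+$, then the $\alpha g_c$, and finally the positive part of

$$\bar q_n=\tfrac14\Big(1-2\sum_cg_c\Big).$$

It has degree one and polynomial size. Its values, including $\theta$, sum to at most $\frac12+\frac18+\frac14$, so (6) holds. Theorem 3.2 yields a mixture with $m=P=n+2$.

Suppose that the formula is satisfiable. Starting from $x_{\nu+2}=0$, define $x_j=\pm(1-x_{j+1})/2$ backwards. Choose the signs according to a satisfying assignment, and choose $x_1>0$. By induction, both $|x_j|$ and $1-|x_j|$ are at least $2^{-(\nu+2-j)}$. Hence every $\ell_c$ is at least $2^{-\nu}$, and $\bar q_n=\frac14$. The corresponding input satisfies $\theta\le\frac14$. So $\beta_0\le\frac14+\delta<\frac13$ and $\beta_n\ge\frac14-\delta>\frac15$, which is case 1.

Suppose that the formula is unsatisfiable. For any $\theta$, read an assignment from the signs of the $x_j$, treating zeros arbitrarily. A violated clause has $\ell_c=0$, so $\bar q_n\le-\frac14$. Thus $\beta_n=0$ on $[\tau(0),\tau(\frac12)]$, and by Lemma 2.1 also for smaller $\tau$. For $\tau\ge\tau(\frac12)$, the same lemma gives $\beta_0\ge\frac12-\delta>\frac13$. This is case 2. $\square$

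## 4 Examples

### 4.1 Example 1

A phase can appear repeatedly with data of ordinary size. Take four components in equal amounts, with

$$k=(1,10,100,1000),\qquad K_1=(1.1,\ 0.7,\ 1.45,\ 0.6),\qquad K_2=(1,1,1,1).$$

We use (12) with $\varepsilon=1$ and $b=K_1-K_2$. If $h(r)<0$, the equilibrium of phases 0 and 2 solves (1). If $h(r)>0$, it does not, and phase 1 must be present. The values below are rounded.

| $r$ | $\tau(r)$ | $4h(r)$ | Phase 1 |
|---|---|---|---|
| $0$ | 0.0036 | −0.150 | absent |
| $1/300$ | 0.0093 | 0.055 | present |
| $1/30$ | 0.0326 | −0.036 | absent |
| $1/3$ | 0.113 | 0.018 | present |

As the pressure falls, this liquid forms, vanishes and forms again.

### 4.2 Example 2

The following table shows the size of the bounds. The first row is from Theorem 3.5 and the others are from (2).

| $m$ | $P$ | Lower bound | Upper bound |
|---|---|---|---|
| 20 | 3 | 40 | 40 |
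| 20 | 4 | 90 | 629 |
| 50 | 10 | 4,941,258 | $1.5\cdot10^{10}$ |
| 20 | 20 | 131,072 | $3.4\cdot10^{11}$ |

### 4.3 Discussion

The mixtures of Theorems 3.3 and 3.6 are extreme. Their phases are almost identical, and their feed fractions span many orders of magnitude. They exclude polynomial guarantees that depend only on the size of the problem and on qualitative regularity. They do not exclude guarantees in terms of a condition number, or for typical mixtures.

Corollary 3.4 concerns approximating the whole path. The equilibrium at a single parameter value is the solution of a convex program and can be computed directly.

Two questions remain open here. For $P\ge4$, the bounds in (2) leave a gap of up to $2^{O(P)}$. Also, our upper bounds need polynomial dependence on the parameter, so they do not cover arbitrary unrelated Antoine constants.

## 5 Conclusion

We have quantified the finiteness assumption on active set changes for the ideal flash, the application considered by Kungurtsev and Jäschke (2023). In uniform sweeps with ratio matrices of full column rank, the worst case is two phase changes for two phases and $2m$ for three. Each further phase raises the exponent of $m$ by one. These changes occur along a single branch that satisfies MPCC-LICQ and MPCC-SOSC. A polynomial step bound for resolving such paths must therefore fix the number of phases or make further assumptions on the data.

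## References

- Allamigeon X, Benchimol P, Gaubert S, Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. *SIAM J Appl Algebra Geom* 2(1):140–178
- De Loera JA, Sturmfels B, Vinzant C (2012) The central curve in linear programming. *Found Comput Math* 12:509–540
- Dedieu JP, Malajovich G, Shub M (2005) On the curvature of the central path of linear programming theory. *Found Comput Math* 5:145–171
- Fearnley J, Goldberg PW, Hollender A, Savani R (2023) The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738
- Gärtner B, Jaggi M, Maria C (2012) An exponential lower bound on the complexity of regularization paths. *J Comput Geom* 3(1):168–195
- Katz G, Barrett C, Dill DL, Julian K, Kochenderfer MJ (2017) Reluplex: an efficient SMT solver for verifying deep neural networks. In: Computer Aided Verification
- Kungurtsev V, Jäschke J (2023) Pathfollowing for parametric mathematical programs with complementarity constraints. *Optim Eng*
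- Leibovici CF, Neoschil J (1995) A solution of Rachford-Rice equations for multiphase systems. *Fluid Phase Equilib* 112:217–221
- Mairal J, Yu B (2012) Complexity analysis of the Lasso regularization path. In: International Conference on Machine Learning
- Michelsen ML (1994) Calculation of multiphase equilibrium. *Comput Chem Eng* 18(7):545–550
- Montúfar G, Pascanu R, Cho K, Bengio Y (2014) On the number of linear regions of deep neural networks. In: Advances in Neural Information Processing Systems
- Morgan A, Sommese A (1987) A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl Math Comput* 24:101–113
- Murty KG (1980) Computational complexity of parametric linear programming. *Math Program* 19:213–219
- Nakama CS, Maxwell P, Jäschke J (2022) Path-following for parametric MPCC: a flash tank case study. *Comput Aided Chem Eng* 51:1147–1152
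- Nurkanović A, Pozharskiy A, Diehl M (2026) Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432
- Okuno R, Johns RT, Sepehrnoori K (2010) A new algorithm for Rachford-Rice for multiphase compositional simulation. *SPE J* 15(2):313–325
- Scheel H, Scholtes S (2000) Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math Oper Res* 25(1):1–22
- Sommese AJ, Wampler CW (2005) *The numerical solution of systems of polynomials arising in engineering and science*. World Scientific, Singapore
- Telgarsky M (2016) Benefits of depth in neural networks. In: Conference on Learning Theory
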